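# A SHORT PROOF OF GFRERER'S FIRST-ORDER CHARACTERIZATION OF METRIC SUBREGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Gfrerer states that a multifunction between Banach spaces is metrically subregular if the origin lies outside its critical limit set, provided that its graph is closed and the image space admits a Fréchet smooth renorm. It also states, without these two provisos, that if the origin lies in the critical limit set, then subregularity fails after some $C^1$ perturbation whose value and derivative vanish at the reference point. We give a short proof of the whole theorem. For the second assertion, the uniform boundedness principle reduces the construction to one real variable, so that the perturbation is a curve composed with a single linear functional.

**Key words.** Metric subregularity, calmness, critical limit set, smooth perturbation

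**AMS subject classifications.** 90C31, 26E25, 49J53

## 1. Introduction

Consider a constraint written as an inclusion

$$\bar y\in G(x), \tag{1.1}$$

with a multifunction $G:X\rightrightarrows Y$ acting between real Banach spaces. In optimization one often needs to estimate the distance from a point to the solutions of (1.1) by the residual at that point.

**Definition 1.1.** *$G$ is* metrically subregular *at $(\bar x,\bar y)\in\operatorname{gph}G$ if, for some $\kappa>0$, all $x$ near $\bar x$ satisfy*

$$\mathrm d(x,G^{-1}(\bar y))\le\kappa\,\mathrm d(\bar y,G(x)). \tag{1.2}$$

For background, including the equivalence with calmness of $G^{-1}$, see [3].

Gfrerer [5, Theorem 2.2], see also [6, Theorem 3.2], found a pointbased sufficient condition for (1.2). He proved it sharp in the sense that, when it is violated, $G+h$ fails to be subregular for some $C^1$ mapping $h$ with $h(\bar x)=0$ and $Dh(\bar x)=0$. Related sufficient conditions were later developed by means of slopes by Kruger [10] and by Ngai and Tinh [11]. The sharpness assertion is the harder part. It is used as an ingredient in the stability result [8, Theorem 2.6] and in the radius theorems of [2] and [7], and we know of no earlier proof other than Gfrerer's.

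The obstacle is that $h$ has to be prescribed near a sequence $x_k\to\bar x$, while a Banach space need not carry any nonzero $C^1$ function with bounded support. In [5] the $k$th cutoff function is therefore built from a weighted quadratic form in $k$ norming functionals. One must then show that each cutoff vanishes near the other points, control its variation near its own point, and sum a series of derivatives whose supports may overlap.

The purpose of this note is to remove these three estimates. By the uniform boundedness principle, *one* functional separates the points of a subsequence well enough. The cutoffs can then be taken on the real line, as dilates of a fixed function with disjoint supports. They make $h$ constant near each $x_k$, so that $G+h$ is there just a translate of $G$.

Several ingredients are borrowed. Our proof of sufficiency is Gfrerer's argument by Ekeland's principle in condensed form. The displacement of the points $y_k$ in Step 2 below also comes from [5]. In finite dimensions, Dontchev, Gfrerer, Kruger and Outrata [2, proof of Theorem 3.2] compose a linear functional with a Lipschitz function that is constant near the points of a sequence. Their functional norms a limit direction, which need not exist in infinite dimensions, and their argument ends by invoking Gfrerer's theorem. Passing a smooth curve through a convergent sequence is a standard device, cf. the curve lemmas in [9]. Our contribution is the choice of the functional by uniform boundedness and the direct proof that results.

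We write $\mathcal B_Z$, $\mathcal S_Z$ and $Z^*$ for the closed unit ball, the unit sphere and the dual of a normed space $Z$. On $X\times Y$ we use the norm $\|(x,y)\|=\|x\|+\|y\|$. For $z\in\Omega\subset Z$ and $\epsilon\ge0$, the set of $\epsilon$-normals is

$$\hat N_\epsilon(z;\Omega)=\Big\{z^*\in Z^*\ \Big|\ \limsup_{\Omega\ni z'\to z,\ z'\ne z}\frac{\langle z^*,z'-z\rangle}{\|z'-z\|}\le\epsilon\Big\},$$

where the upper limit is $-\infty$ if $z$ is isolated. A *Fréchet smooth renorm* is an equivalent norm that is Fréchet differentiable away from the origin.

Only two classical results will be used.

*Ekeland's principle* ([4]; [3, Theorem 4B.5]). Let $(M,\mathrm d)$ be a complete metric space, $f:M\to[0,\infty)$ continuous, $z_0\in M$ and $\epsilon>0$. Then some $z\in M$ satisfies $f(z)+\epsilon\,\mathrm d(z,z_0)\le f(z_0)$ and $f(z)\le f(z')+\epsilon\,\mathrm d(z',z)$ for all $z'\in M$.

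*Uniform boundedness* ([1, Corollary 2.4]). For every unbounded sequence $(a_k)$ in $X$ there is $p\in\mathcal S_{X^*}$ such that $(\langle p,a_k\rangle)$ is unbounded.

## 2. The first-order condition and its sharpness

**Definition 2.1** ([5]). *A pair $(v,x^*)\in Y\times X^*$ belongs to the* critical limit set *$\operatorname{Cr}G(\bar x,\bar y)$ if*

$$(-x_k^*,y_k^*)\in\hat N_{\epsilon_k}\big((\bar x+t_ku_k,\bar y+t_kv_k);\operatorname{gph}G\big)$$

*for some sequences $t_k\downarrow0$, $\epsilon_k\downarrow0$, $(v_k,x_k^*)\to(v,x^*)$, $u_k\in\mathcal S_X$ and $y_k^*\in\mathcal S_{Y^*}$ with $(\bar x+t_ku_k,\bar y+t_kv_k)\in\operatorname{gph}G$.*

The following is Theorem 2.2 of [5], supplemented by the special form of $h$.

**Theorem 2.2.** *Let $X,Y$ be Banach spaces, $G:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{gph}G$.*

1. *If $(0,0)\notin\operatorname{Cr}G(\bar x,\bar y)$, the graph of $G$ is closed and $Y$ admits a Fréchet smooth renorm, then $G$ is metrically subregular at $(\bar x,\bar y)$.*
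2. *If $(0,0)\in\operatorname{Cr}G(\bar x,\bar y)$, then $G+h$ fails to be metrically subregular at $(\bar x,\bar y)$ for some continuously Fréchet differentiable $h:X\to Y$ with $h(\bar x)=0$ and $Dh(\bar x)=0$. One can take $h(x)=\gamma(\langle p,x-\bar x\rangle)$ with $p\in\mathcal S_{X^*}$ and $\gamma\in C^1(\mathbb R,Y)$.*

*Proof.* Translate so that $(\bar x,\bar y)=(0,0)$, and put $\Gamma=\operatorname{gph}G$. The relation $(0,0)\in\operatorname{Cr}G(0,0)$ says that for every $\epsilon>0$ there are $(x,y)\in\Gamma$ and $y^*\in\mathcal S_{Y^*}$ with

$$0<\|x\|\le\epsilon,\qquad \|y\|\le\epsilon\|x\|,\qquad (0,y^*)\in\hat N_\epsilon((x,y);\Gamma). \tag{2.1}$$

Indeed, given the sequences of Definition 2.1, $(0,y_k^*)$ is an $(\epsilon_k+\|x_k^*\|)$-normal at $t_k(u_k,v_k)$, which yields (2.1) for large $k$. Conversely, use (2.1) with $\epsilon_k=1/k$, set $t_k=\|x\|$, $(u_k,v_k)=(x,y)/t_k$ and $x_k^*=0$, and pass to a subsequence along which $t_k$ decreases.

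**First part.** An equivalent norm on $Y$ changes $\kappa$ in (1.2) and, after normalizing $y^*$, $\epsilon$ in (2.1) only by fixed factors. So we may assume that the norm of $Y$ is Fréchet smooth. We suppose that $G$ is not subregular at $(0,0)$ and verify (2.1) for an arbitrary $\epsilon>0$.

Since (1.2) fails for $\kappa=2/\epsilon$, there is $(a,b)\in\Gamma$ with

$$\|a\|\le\epsilon/2,\qquad \|b\|<\epsilon r/2,\qquad\text{where } r:=\mathrm d(a,G^{-1}(0))\le\|a\|.$$

Ekeland's principle for $(x,y)\mapsto\|y\|$ on the complete space $\Gamma$ gives $(x,y)\in\Gamma$ with

$$\|y\|+\epsilon\|x-a\|<\epsilon r/2, \tag{2.2}$$

$$\|y\|-\|y'\|\le\epsilon\|(x',y')-(x,y)\|\qquad\forall (x',y')\in\Gamma. \tag{2.3}$$

By (2.2) we have $\|x-a\|<r/2$. Hence $x\notin G^{-1}(0)$, so $y\neq0$. Moreover $r/2<\|x\|\le\epsilon$, and (2.2) now gives $\|y\|\le\epsilon\|x\|$.

Let $-y^*$ be the Fréchet derivative of the norm at $y$. Then $\|y^*\|=1$ and

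$$\|y\|-\|y'\|=\langle y^*,y'-y\rangle+o(\|y'-y\|).$$

Thus (2.3) gives $(0,y^*)\in\hat N_\epsilon((x,y);\Gamma)$, and (2.1) holds.

**Second part.** For each $k\geq1$ choose $(x_k,y_k,y_k^*)$ satisfying (2.1) with some $\epsilon=\epsilon_k\in(0,\frac1{4k})$. This bound on $\epsilon_k$ persists when we pass to subsequences.

*Step 1: one functional.* The vectors $x_k/(\epsilon_k\|x_k\|)$ have norms $1/\epsilon_k\to\infty$, so some $p\in\mathcal S_{X^*}$ is unbounded on them. Passing to a subsequence and possibly replacing $p$ by $-p$, we may assume that the numbers $s_k:=\langle p,x_k\rangle$ are positive and that $\epsilon_k\|x_k\|/s_k\to0$. Since $\|y_k\|\le\epsilon_k\|x_k\|$ and $s_k\to0$, a further subsequence satisfies

$$\|y_k\|/s_k\to0,\qquad 0<s_{k+1}<s_k/3. \tag{2.4}$$

*Step 2: a value omitted near $x_k$.* Because $(0,y_k^*)$ is an $\epsilon_k$-normal and $\epsilon_k<\frac1{4k}$, there is $\rho_k\in(0,s_k/4]$ such that

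$$\langle y_k^*,y-y_k\rangle\le\frac{2\rho_k}{4k}\qquad\text{whenever }(x,y)\in\Gamma,\ \|(x,y)-(x_k,y_k)\|\le2\rho_k. \tag{2.5}$$

Pick $z_k\in\mathcal S_Y$ with $\langle y_k^*,z_k\rangle>\frac12$ and put $w_k:=y_k+\frac{\rho_k}{k}z_k$. Then $\|w_k-y_k\|\le\rho_k$, and $y=w_k$ violates the inequality in (2.5). Therefore

$$w_k\notin G(x)\qquad\forall x\in x_k+\rho_k\mathcal B_X. \tag{2.6}$$

Note also that $\|w_k\|/s_k\le\|y_k\|/s_k+\frac1{4k}\to0$.

*Step 3: moving the omitted values to zero.* Fix a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[\frac34,\frac54]$ and vanishes outside $[\frac12,\frac32]$. Define

$$\gamma(s):=-\sum_{k=1}^\infty\theta(s/s_k)\,w_k,\qquad h(x):=\gamma(\langle p,x\rangle).$$

The $k$th term is supported in $I_k=[\frac12s_k,\frac32s_k]$. By (2.4) these intervals are disjoint and accumulate only at $0$. So $\gamma$ is $C^\infty$ on $\mathbb R\setminus\{0\}$, it vanishes outside $\bigcup_kI_k$, and for $s\in I_k$ we have

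$$\frac{\|\gamma(s)\|}{s}\le2\,\frac{\|w_k\|}{s_k},\qquad \|\gamma'(s)\|\le\max|\theta'|\,\frac{\|w_k\|}{s_k}.$$

Both bounds tend to $0$ as $k\to\infty$. As $\gamma(0)=0$, the first shows that $\gamma'(0)=0$, and the second that $\gamma'$ is continuous at $0$. Hence $h$ is $C^1$, with $h(0)=0$ and $Dh(0)=0$.

On the ball $x_k+\rho_k\mathcal B_X$ we have $|\langle p,x\rangle-s_k|\le s_k/4$, so $h(x)=-w_k$. By (2.6) this ball contains no solution of $0\in(G+h)(x)$, whereas $y_k-w_k\in(G+h)(x_k)$. Consequently

$$\mathrm d\big(x_k,(G+h)^{-1}(0)\big)\ge\rho_k,\qquad \mathrm d\big(0,(G+h)(x_k)\big)\le\frac{\rho_k}{k}.$$

Since $x_k\to0$, the multifunction $G+h$ is not metrically subregular at $(0,0)$. □

**Remark 2.3.** One cannot in general find $p$ with $\langle p,x_k\rangle\ge c\|x_k\|$ for some $c>0$, even along a subsequence, because the directions $x_k/\|x_k\|$ may converge weakly to $0$. The proof needs only that $\langle p,x_k\rangle$ be large compared with $\|y_k\|$, and this is what uniform boundedness provides.

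The perturbation constructed above is $C^\infty$ outside the hyperplane $\bar x+\ker p$. The following example shows that it cannot always be chosen $C^2$ on the whole space.

**Example 2.4.** Let $G:\mathbb R\rightrightarrows\mathbb R$ be given by $G(x)=[-|x|^{3/2},|x|^{3/2}]$. For $t>0$ the vector $(0,1)$ is a $\frac32\sqrt t$-normal to the graph at $(t,t^{3/2})$, so $(0,0)\in\operatorname{Cr}G(0,0)$ by (2.1). If $h$ is $C^2$ with $h(0)=h'(0)=0$, then $|h(x)|\le|x|^{3/2}$ for all $x$ near $0$. Every such $x$ solves $0\in(G+h)(x)$, so $G+h$ is metrically subregular at $(0,0)$.
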